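# Identification of an ecological niche from one trajectory of a stochastic partial differential equation on a small plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population disperses by Brownian motion and Lévy flights in an unknown niche, under an environmental noise whose intensity depends on the density. One trajectory is observed on an arbitrarily small ball, during an arbitrarily short time. We prove that in dimension $d\ge2$, almost surely on survival, this observation determines the dispersal parameters, the niche, the exterior boundary rule, and the random density at every unobserved point. The growth law and the noise are unknown, and no genericity is assumed. The main tool is an estimator of the immigration into the ball. It is strongly consistent and, in the plane, asymptotically mixed normal. The conclusion fails for additive noise, for $d=1$, and without Lévy flights.

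**AMS Subject Classification:** 60H15, 62M05, 35R30, 92D40.

## 1. Introduction

Dipierro and Valdinoci (Ref. 8) describe a population in a niche $\mathcal O$ through the sum of a classical and a fractional Laplacian. Baltazar-Larios, Delgado-Vences and Peralta (Ref. 3) added environmental noise and studied the maximum likelihood estimators of the two dispersal coefficients. To diagonalize their stochastic partial differential equation (SPDE), they took additive noise and the spectral fractional Laplacian. They left two directions open: affine noise, and other definitions of the fractional operator.

Their data are Fourier coefficients on $\mathcal O$, so the niche must be known and surveyed in full. In ecology, however, one surveys a plot, and the niche and the distribution of the species are the main unknowns. We show that the two open directions, taken together, make these unknowns identifiable. We consider

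$$du=\big[\theta\Delta u-\beta(-\Delta)^su+f(x,u)\big]dt+\sigma(u)\,dW\qquad\text{in }(0,T)\times\mathcal O,\tag{1.1}$$

with the integral fractional Laplacian and an increasing $\sigma$, for instance $\sigma(u)=a+bu$. One path is observed on $(0,T)\times B$, where $B\subset\mathcal O$ is any ball and $T>0$ is any time. Our results are the following.

- **The plot determines the whole system** (Theorem 3). If $d\ge2$, the observation determines $\theta,\beta,s,\sigma$, the set $\mathcal O$, the exterior rule, and $u$ on all of $[0,T]\times\mathcal O$. In particular the filtering error is zero, although a nondegenerate infinite-dimensional noise acts outside the plot.
- **Immigration can be estimated in finite time** (Theorems 1 and 2). With data of resolution $\delta$, the error is at most a power of $\delta$ for $d\ge3$, and of order $|\log\delta|^{-1/2}$ for $d=2$.
- **Each hypothesis is needed** (Theorem 4). If $\sigma$ is constant, or $d=1$, or $\beta=0$, an entire second patch of habitat can escape detection.

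The mechanism is easiest to see for $\sigma(u)=bu$. Flights from outside the plot produce a smooth source $\psi$ in it. Under additive noise, Girsanov's theorem hides such a source. Now let $Y_1,Y_2$ be the mean densities of two adjacent cells of size $\delta$. The large-scale part of the noise multiplies both by the same factor, so it cancels from $Y_1dY_2-Y_2dY_1$. Immigration adds the same amount to both and leaves the term $\psi(Y_1-Y_2)dt$. Each pair has a squared signal-to-noise ratio of order $\delta^2$, and there are $\delta^{-d}$ pairs. The sum of $\delta^{2-d}$ over dyadic scales diverges exactly when $d\ge2$. Once $\psi$ is known, unique continuation locates the population that produced it.

Section 2 reviews earlier work, and Section 3 sets up the model. The estimators are defined in Section 4. Their consistency and asymptotic normality are proved in Sections 5 and 6. Section 7 contains the main theorem, Section 8 its converse, and Section 9 some remarks. Two auxiliary results are in the appendix.

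## 2. Bibliographical comments

Huebner and Rozovskii (Ref. 14) found which coefficients of a linear SPDE are identifiable in finite time. For the heat equation, a coefficient of order zero is identifiable exactly when $d\ge2$; our threshold has the same origin. Lototsky (Ref. 19) treats two parameters through projections.

Local measurements, on which our statistics are modeled, were introduced in Ref. 1. They were extended to lower-order coefficients in Ref. 2, and to multiplicative noise on an interval in Ref. 16. Reaction terms, noisy data, and interfaces inside the observed region are studied in Refs. 9, 20 and 23. These works estimate coefficients acting where the solution is measured. Exact estimators under spatially constant multiplicative noise appear in Ref. 4. Ref. 12 develops, for singular SPDEs, the principle that a perturbation outside the Cameron–Martin space should produce singular laws.

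The unique continuation property we use goes back to Riesz (Ref. 21) and underlies the fractional Calderón problem (Ref. 11). For deterministic fractional equations, one measurement can determine a potential (Ref. 10) or a manifold (Ref. 17). There the input is known, so the nonlocal term can be read from the data. Passive imaging with a white noise source (Ref. 13) uses correlations over an infinite time. Ref. 18 recovers the supports of the sources of a stochastic parabolic equation on a known domain.

We know of no earlier result in which a local, finite-time observation determines the unobserved state of an SPDE driven by an unobserved nondegenerate noise field. The new step is the separation of a smooth source from that noise.

## 3. Stochastic model

Let $\mathcal O\subset\mathbb R^d$ be bounded, open and smooth, not necessarily connected. Let $\theta,\beta>0$, $s\in(0,1)$, and

$$(-\Delta)^sw(x)=C_s\,\mathrm{p.v.}\!\int_{\mathbb R^d}\frac{w(x)-w(y)}{|x-y|^{d+2s}}\,dy .$$

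Functions on $\mathcal O$ are extended to $y\notin\overline{\mathcal O}$ by one of two *exterior rules*:

$$\text{(H)}\quad w(y)=0,\qquad\qquad\text{(N)}\quad w(y)=\frac{\int_{\mathcal O}w(z)|y-z|^{-d-2s}dz}{\int_{\mathcal O}|y-z|^{-d-2s}dz}.$$

The first describes a hostile exterior. The second is the nonlocal Neumann condition of Refs. 7 and 8. Both extensions are smooth off $\overline{\mathcal O}$ and bounded from $L^2(\mathcal O)$ to $L^1+L^\infty(\mathbb R^d)$. For (N), the kernel is at most $C|y-z|^{-d}$ when $y$ is near $\mathcal O$, and its integral over such $y$ is at most $C(1+|\log\operatorname{dist}(z,\partial\mathcal O)|)$, which is in $L^2(\mathcal O)$.

We make three assumptions.

**a)** $\sigma$ is real analytic on $\mathbb R$ with $\sigma'>0$, and $f\in C^2(\overline{\mathcal O}\times\mathbb R)$. Both functions and their derivatives up to order two grow at most polynomially in $u$.

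**b)** The noise exponent $\gamma>0$ satisfies $\alpha:=2\gamma+1-d/2\in(0,1)$. We put $\kappa:=d-4\gamma=2-2\alpha$, and write $\varpi|\xi|^{-4\gamma}$ for the Fourier transform of $|y|^{-\kappa}$.

**c)** $W$ is a Wiener process on a stochastic basis, with spatial covariance $Q(\varphi,\varphi')=\iint\varphi(y)\varphi'(z)q(y,z)\,dy\,dz$. We have $|q|\le C|y-z|^{-\kappa}$, and $q-|y-z|^{-\kappa}$ is locally bounded on $\mathcal O\times\mathcal O$. For bounded $\varphi$ supported in any fixed compact subset of $\mathcal O$,

$$\big|Q(\varphi,\varphi)-\varpi\|\varphi\|_{H^{-2\gamma}}^2\big|\le C\|\varphi\|_{H^{-2\gamma-1}}^2.\tag{3.1}$$

Here $\|\varphi\|_{H^a}^2=(2\pi)^{-d}\int(1+|\xi|^2)^a|\hat\varphi|^2d\xi$. Up to a constant factor, c) covers Riesz noise, Matérn noise, and the noise $\sum_{\lambda_k>0}\lambda_k^{-\gamma}h_kw_k$ of Ref. 3. The inequality $\alpha>0$ is Dalang's condition (Ref. 5). A *model* is a choice of all these objects. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $p\ge2$.

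**Definition 1.** A *solution* is a predictable field $u$ with paths in $C([0,T];L^2(\mathcal O))$ whose extension satisfies (1.1) against test functions in $C_c^\infty(\mathcal O)$, and which has the following bounds. There is $\eta>0$ such that, for all $p$ and $t_0>0$, uniformly in a.e. $x$,

$$\sup_{t}\|u(t,x)\|_p\le C,\qquad\|u(t,x)-u(r,x)\|_p\le C|t-r|^\eta\quad(t,r\ge t_0).\tag{3.2}$$

A path *survives* if there is no time interval on which $\sigma(u)$ vanishes throughout $\mathcal O$.

Solutions exist for Lipschitz coefficients (Proposition A.2). The bounds (3.2) pass to the extension. Survival is automatic if $\sigma$ has no zero, and for $\sigma(u)=bu$ it only excludes extinction.

The Burkholder and Minkowski inequalities give

$$\Big\|\int_0^t\langle H_r,dW_r\rangle\Big\|_p^2\le C\int_0^t\!\!\iint\|H_r(y)\|_p\|H_r(z)\|_p|y-z|^{-\kappa}dy\,dz\,dr.\tag{3.3}$$

Let $(\Pi_j)_{j\ge0}$ be Littlewood–Paley blocks, and set $\|w\|_{a,p}=\sup_{j,x}2^{ja}\|\Pi_jw(x)\|_p$. By duality in $L^p(\Omega)$, these norms inherit the usual properties of $B^a_{\infty,\infty}$. In particular they are Hölder norms for $0<a<1$. Put $\mu=\max(1,2s)<2$.

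**Lemma 1.** *Let $\chi\in C_c^\infty((0,T)\times\mathcal O)$ and $v=\chi u$. Then, on $\mathbb R^d$,*

$$dv=(\theta\Delta v+G)\,dt+\chi\sigma(u)\,dW,\qquad\sup_t\big(\|v_t\|_{\alpha,p}+\|G_t\|_{\alpha-\mu,p}\big)<\infty.$$

*Consequently $u$ has a version which is continuous on $(0,T)\times\mathcal O$.*

*Proof.* The equation holds with

$$G=(\partial_t\chi+\theta\Delta\chi)u-2\theta\operatorname{div}(u\nabla\chi)-\beta\chi(-\Delta)^su+\chi f(\cdot,u).$$

Suppose that, for some $a\in[0,\alpha]$, we have $\sup_t\|\chi u_t\|_{a,p}<\infty$ for every cutoff $\chi$. This is true for $a=0$. Take a cutoff $\chi_1$ equal to one near $\operatorname{supp}\chi$. The function $\chi(-\Delta)^s((1-\chi_1)u)$ is bounded in $L^p(\Omega)$. Since $a-\mu<0$, we get $\sup_t\|G_t\|_{a-\mu,p}<\infty$.

For $\tau\le T$, the kernel of $\Pi_je^{\theta\tau\Delta}$ is bounded by $Ce^{-c\tau4^j}2^{jd}(1+2^j|y|)^{-d-1}$. Duhamel's formula and (3.3) yield

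$$\|\Pi_jv_t(x)\|_p\le C2^{-j(a+2-\mu)}+C(4^{-j}2^{j\kappa})^{1/2}.$$

The last term is $C2^{-j\alpha}$. Thus $a$ improves to $\min(a+2-\mu,\alpha)$, and reaches $\alpha$ in finitely many steps. Continuity follows from (3.2) and Kolmogorov's criterion. ∎

## 4. Statistical inference

**Notation.** A *plot* is a ball $B$ with rational center and radius and $\overline B\subset\mathcal O$. We write $\delta=e^{-n}$, with $n$ real and large, and $k_\delta=\delta^{-d}k(\cdot/\delta)$. Fix a radial $K\in C_c^\infty(\{|y|<1\})$ with $\int K=1$, and put $\ell=\Delta^2K$. The local mean and the local contrast of a field $w$ are

$$\bar w=K_\delta*w,\qquad\tilde w=\ell_\delta*w.$$

For radial kernels we set

$$\Gamma(k,k')=\frac{\varpi}{(2\pi)^d}\int\hat k\,\hat k'\,|\xi|^{-4\gamma-2}d\xi,\qquad c_\nu=\Gamma(\ell,(-\Delta)^\nu\ell)>0.$$

The expression $Y=O(r)$ means that $\|Y\|_p\le C_pr$ for every $p$, uniformly in the scale and in the space-time variables under consideration. Double integrals without differentials are over time and space.

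### 4.1. Estimators of the dispersal parameters

For a plot $B$ and $0\le\rho\in C_c^\infty((0,T)\times B)$, define

$$I_n=\iint\rho\,\tilde u^2,\qquad V_n=\iint\rho\,d\langle\tilde u\rangle_t\,dx,\qquad J_n=\iint\rho\,\tilde u\,(\theta\Delta\tilde u\,dt-d\tilde u)\,dx.$$

For integers $N$, put

$$\hat\alpha_N=-\frac{\log I_N}{2N},\qquad\hat\theta_N=\frac{c_0e^{-2N}V_N}{2c_1I_N},\qquad\hat s_N=\frac1{2N}\log\frac{|J_N|}{I_N},\qquad\hat\beta_N=\frac{c_0e^{-2sN}J_N}{c_sI_N}.$$

Each estimator uses the exact values of the parameters that precede it. This is legitimate, because those values will be almost sure limits of functions of the observation.

### 4.2. The immigration estimator

On $B$ consider the observable distribution $Z_t=u_t-\int_0^t[\theta\Delta u_r-\beta(-\Delta)^s(\mathbf 1_Bu_r)]\,dr$. It satisfies

$$dZ=(f(x,u)+\psi)\,dt+\sigma(u)\,dW,\qquad\psi_t(x)=\beta C_s\int_{B^c}\frac{u_t(y)}{|x-y|^{d+2s}}\,dy.\tag{4.1}$$

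The immigration $\psi_t$ is smooth in $B$. We define

$$S_n=\delta^{-2\alpha}\iint\rho\,\tilde u\,\Big[\widetilde{\sigma(u)}\,d\bar Z-\overline{\sigma(u)}\,d\tilde Z\Big]dx,\qquad\hat\Psi_N=\frac{2\theta}{c_0N}\int_N^{2N}S_n\,dn.$$

This statistic does not involve $f$, $q$, $\mathcal O$ or the exterior rule. It estimates a weighted integral of

$$\Psi(t,x)=\psi_t(x)+g(x,u(t,x)),\qquad g=f-\frac{\sigma}{\sigma'}\,\partial_uf.$$

When $\sigma(u)=bu$ and $f=m(x)u$, we have $g=0$ and $\Psi$ is the immigration itself.

The statistics $V_N,J_N,\hat\Psi_N$ are understood as limits of left-point sums over dyadic partitions of $[0,T]$, with squared increments for $V_N$. By (3.2), these sums converge geometrically in $L^2(\Omega)$, hence almost surely. The statistics are therefore Borel functions of the observed path.

## 5. Consistency of the estimators

**Theorem 1.** *Let $d\ge2$ and $\Sigma=\iint\rho\,\sigma(u)^2$. There is $\epsilon>0$ such that*

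$$\delta^{-2\alpha}I_n=\frac{c_0}{2\theta}\Sigma+O(\delta^\epsilon),\tag{5.1}$$

$$\delta^{2-2\alpha}V_n=c_1\Sigma+O(\delta^\epsilon),\tag{5.2}$$

$$\delta^{2s-2\alpha}J_n=\frac{\beta c_s}{2\theta}\Sigma+O(\delta^\epsilon),\tag{5.3}$$

$$\hat\Psi_N=\iint\rho\,\sigma(u)^2\sigma'(u)\,\Psi+O(N^{-1/2}).\tag{5.4}$$

*For $d\ge3$ the last error is $O(e^{-\epsilon N})$. The four limits hold almost surely along the integers. In particular $\hat\alpha_N,\hat\theta_N,\hat s_N,\hat\beta_N$ are strongly consistent on $\{\Sigma>0\}$.*

We need two lemmas. Fix a cutoff $\chi$ equal to one near $\operatorname{supp}\rho$, and let $v=\chi u$. Let $\mathcal K$ be the class of smooth radial functions of integral zero which decay, together with all their derivatives, at least like $|y|^{-d-1}$. For $k\in\mathcal K$, Lemma 1 gives

$$k_\delta*v=O(\delta^\alpha),\qquad\nabla(k_\delta*v)=O(\delta^{\alpha-1}),\qquad k_\delta*G=O(\delta^{\alpha-\mu}).\tag{5.5}$$

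The last bound follows by summing $\|k_\delta*\Pi_jG(x)\|_p\le C\min(1,(2^j\delta)^{-2})2^{j(\mu-\alpha)}$ over $j$.

The first lemma is a law of large numbers. A one-dimensional relative is proved in Ref. 16 by another method.

**Lemma 2.** *Let $k=\Delta k^0$, with $k^0,k'\in\mathcal K$. Let $\Phi$ be a random field which, near $\operatorname{supp}\rho$, is bounded and Hölder continuous with a fixed exponent in every $L^p(\Omega)$. Then, for some $\epsilon>0$ and all $t\le T$,*

$$\int_0^t\!\!\int\rho\,\Phi\,e_\delta=O(\delta^\epsilon),\qquad e_\delta:=\delta^{-2\alpha}(k_\delta*v)(k'_\delta*v)-\frac{\Gamma(k,k')}{2\theta}\sigma(u)^2.$$

*Proof.* Put $X=k^0_\delta*v$ and $X'=k'_\delta*v$. Their bracket has density

$$\iint k^0_\delta(x-y)k'_\delta(x-z)\,(\chi\sigma(u))(y)\,(\chi\sigma(u))(z)\,q(y,z)\,dy\,dz.$$

Replacing $q$ by $|y-z|^{-\kappa}$ costs $O(1)$. Freezing $\chi\sigma(u)$ at $x$ costs $O(\delta^{\alpha-\kappa})$. Since $\hat k=-|\xi|^2\hat k^0$, Plancherel's formula gives, on $\operatorname{supp}\rho$,

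$$\delta^{2-2\alpha}\frac{d}{dt}\langle X,X'\rangle=-\Gamma(k,k')\sigma(u)^2+O(\delta^\alpha+\delta^\kappa).\tag{5.6}$$

Apply Itô's formula to $\rho XX'$ and integrate over $[0,T]\times\mathbb R^d$. By (5.5), the terms containing $\partial_t\rho$ or $G$ are $O(\delta^{2\alpha-\mu})$. By (3.3), the martingale terms are $O(\delta^{2\alpha-1})$. Integration by parts gives $\iint\rho X\Delta X'=\iint\rho X'\Delta X+O(\delta^{2\alpha-1})$. Hence

$$-2\theta\iint\rho X'\Delta X=\iint\rho\,d\langle X,X'\rangle\,dx+O(\delta^{2\alpha-\mu}).$$

As $\delta^2\Delta X=k_\delta*v$, we obtain $\iint\rho\,e_\delta=O(\|\rho\|_{C^2}\delta^{\epsilon_0})$ with $\epsilon_0=\min(\alpha,\kappa,2-\mu)$. This bound is uniform over weights supported in $\operatorname{supp}\rho$.

Now split $\rho$ with a smooth space-time partition of unity of mesh $\lambda$, and freeze $\Phi\mathbf 1_{[0,t]}$ on each piece. We have $e_\delta=O(1)$, and the pieces meeting time $t$ have total volume at most $C\lambda$. Hölder's inequality gives the bound $O(\lambda^{\eta'}+\lambda^{-d-3}\delta^{\epsilon_0})$ for some $\eta'>0$. Take $\lambda$ to be a small power of $\delta$. ∎

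The second lemma measures the gain when the noise is tested against functions of mean zero.

**Lemma 3.** *Let $h_n(t,x,y)=O(\delta^{-d})$ be continuous and adapted. Suppose it vanishes unless $(t,x)\in\operatorname{supp}\rho$ and $|x-y|\le\delta$, and that $\int h_n\,dy=0$. Put*

$$H_n(t,y)=\int h_n(t,x,y)\,dx,\qquad\mathbf H_N=\int_N^{2N}e^{\alpha n}H_n\,dn.$$

*Then, for $0\le\nu\le1$ and $\eta_0=\min(\alpha,1-\alpha)$,*

$$\|H_n\|_{H^{-\nu}}=O(\delta^\nu),\qquad e^{\alpha(n+n')}(H_n,H_{n'})_{H^{-\alpha}}=O(e^{-\eta_0|n-n'|}).\tag{5.7}$$

*Moreover, for $d\ge2$,*

$$\int_0^T\langle H_n,dW\rangle=O(\delta^{\min(2\gamma,1)}),\qquad\int_0^T\langle\mathbf H_N,dW\rangle=O(\sqrt N).\tag{5.8}$$

*Proof.* Let $R=\int_{|z|\le\delta}\|h_n(t,\cdot,\cdot+z)\|_{L^2}\,dz=O(1)$. Minkowski's inequality gives $\|H_n\|_{L^2}\le R$. For $\varphi\in H^1$, the cancellation gives

$$|\langle H_n,\varphi\rangle|=\Big|\iint h_n(t,x,x+z)\big(\varphi(x+z)-\varphi(x)\big)dx\,dz\Big|\le\delta R\|\nabla\varphi\|_{L^2}.$$

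Interpolation proves the first bound in (5.7). For $n\le n'$, the second follows from

$$|(H_n,H_{n'})_{H^{-\alpha}}|\le\|H_n\|_{H^{-\alpha+\eta_0}}\|H_{n'}\|_{H^{-\alpha-\eta_0}}.$$

Integrating in $n$ and $n'$ gives $\|\mathbf H_N\|_{H^{-\alpha}}^2=O(N)$. Finally $2\gamma=\alpha+(d-2)/2\ge\alpha$, so (5.8) follows from (3.1) and Burkholder's inequality. ∎

*Proof of Theorem 1.* Formula (5.1) is Lemma 2 with $k=k'=\ell$. Formula (5.2) is (5.6) with $k^0=k'=\ell$.

For (5.3), take $k'=(-\Delta)^s\ell\in\mathcal K$. On $\operatorname{supp}\rho$ we have

$$\ell_\delta*(-\Delta)^su=\delta^{-2s}k'_\delta*v+O(\delta),\qquad\ell_\delta*f(\cdot,u)=O(\delta^\alpha).$$

Therefore

$$J_n=\beta\delta^{-2s}\iint\rho\,\tilde u\,(k'_\delta*v)+O(\delta^{2\alpha})-\int_0^T\big\langle\sigma(u)\,\ell_\delta*(\rho\tilde u),dW\big\rangle.$$

Apply Lemma 3 to

$$h_n=\delta^{-\alpha}(\rho\tilde u)(x)\Big[\sigma(u(y))\ell_\delta(x-y)-\widetilde{\sigma(u)}(x)K_\delta(x-y)\Big].$$

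The stochastic integrand in $J_n$ equals $\delta^\alpha H_n+O(\delta^{2\alpha})$. By (5.8) and (3.3), its integral is $O(\delta^{2\alpha})$. Lemma 2 now gives (5.3).

For (5.4), insert (4.1) into $S_n$ and write $F=f(\cdot,u)+\psi$. Taylor's formula gives

$$\widetilde{\sigma(u)}=\sigma'(u)\tilde u+O(\delta^{2\alpha}),\qquad\tilde F=\partial_uf(\cdot,u)\,\tilde u+O(\delta^{2\alpha}+\delta).$$

Also $\overline{\sigma(u)}=\sigma(u)+O(\delta^\alpha)$ and $\bar F=F+O(\delta^\alpha)$. Since $\sigma'F-\sigma\partial_uf=\sigma'\Psi$, the drift part of $S_n$ is

$$\delta^{-2\alpha}\iint\rho\,\tilde u^2\sigma'(u)\Psi+O(\delta^\alpha+\delta^{1-\alpha})=\frac{c_0}{2\theta}\iint\rho\,\sigma(u)^2\sigma'(u)\Psi+O(\delta^\epsilon).$$

Here Lemma 2 applies to $\Phi=\sigma'F-\sigma\partial_uf$, by (3.2) and Lemma 1.

The martingale part of $S_n$ is $\delta^{-\alpha}\int\langle H_n,dW\rangle$, where now

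$$h_n=\delta^{-\alpha}(\rho\tilde u)(x)\Big[\widetilde{\sigma(u)}(x)K_\delta(x-y)-\overline{\sigma(u)}(x)\ell_\delta(x-y)\Big]\sigma(u(y)).\tag{5.9}$$

The integral of (5.9) in $y$ is exactly zero. The second bound in (5.8) proves (5.4). For $d\ge3$ we have $\min(2\gamma,1)>\alpha$, and the first bound gives the exponential rate. Almost sure convergence follows from fourth moments and the Borel–Cantelli lemma. ∎

## 6. Asymptotic normality in the plane

**Theorem 2.** *Let $d=2$. Then, stably in law,*

$$\sqrt N\Big(\hat\Psi_N-\iint\rho\,\sigma(u)^2\sigma'(u)\Psi\Big)\longrightarrow\Big(4\pi\theta\iint\rho^2\sigma(u)^6\Big)^{1/2}\mathcal N,$$

*where $\mathcal N$ is a standard normal variable independent of $u$.*

The constant depends neither on the kernel $K$ nor on $\gamma$. We use the following result (Ref. 15, Section IX.7). Let $M_N$ be continuous martingales starting at zero. Suppose that, in probability for each $t$, $\langle M_N\rangle_t\to C_t$ with $C$ continuous, and $\langle M_N,Y\rangle_t\to0$ for every bounded martingale $Y$. Then $M_N(T)\to C_T^{1/2}\mathcal N$ stably.

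*Proof.* Take $H_n$ from (5.9) and put $M_N(t)=N^{-1/2}\int_0^t\langle\mathbf H_N,dW\rangle$. The normalized error is $(2\theta/c_0)M_N(T)+O(\sqrt Ne^{-\epsilon N})$. Here $2\gamma=\alpha$, and (5.7) gives $\|\mathbf H_N\|_{H^{-1}}=O(e^{-(1-\alpha)N})$. By (3.1), up to a term that vanishes in $L^1(\Omega)$,

$$\langle M_N\rangle_t=\frac\varpi N\int_N^{2N}\!\!\int_N^{2N}\Lambda_{n,n'}\,dn\,dn',\qquad\Lambda_{n,n'}=e^{\alpha(n+n')}\int_0^t(H_n,H_{n'})_{H^{-\alpha}}dr.\tag{6.1}$$

We compute the limit of $\Lambda_{n,n+\tau}$ for fixed $\tau$. This quantity pairs $H_n$ and $H_{n+\tau}$ through the Fourier multiplier $e^{\alpha\tau}(\delta^2+|\delta\xi|^2)^{-\alpha}$.

Choose a radial $\phi_L\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with values in $[0,1]$, equal to one on $\{1/L\le|\zeta|\le L\}$. Define $\Theta$ by $\hat\Theta(\zeta)=\phi_L(\zeta)|\zeta|^{-2\alpha}$. Since $0<\alpha<1$, there are numbers $\varepsilon_L\to0$ such that, for $\delta$ small depending on $L$,

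$$\big|(\delta^2+|\zeta|^2)^{-\alpha}-\hat\Theta(\zeta)\big|\le\varepsilon_L\big(1+(\delta^2+|\zeta|^2)^{-1}\big).$$

Using (5.7) with $\nu=0$ and $\nu=1$, we get

$$\Lambda_{n,n+\tau}=e^{\alpha\tau}\int_0^t\langle H_n,\Theta_\delta*H_{n+\tau}\rangle\,dr+O(\varepsilon_L).$$

Let $k=\ell*\ell$. By (5.9) and Lemma 1,

$$H_n=-\rho\,\sigma(u)^2\,\delta^{-\alpha}k_\delta*v+O(\delta^\alpha).$$

The factor $\rho\sigma(u)^2$ can be taken out of the convolution with $\Theta_\delta$ at a cost $O(\delta^\alpha)$. Apply Lemma 2 with $k'=\Theta*k_{e^{-\tau}}$ and $\Phi=\rho\sigma(u)^4$, and then let $L\to\infty$. We find, in $L^1(\Omega)$,

$$\Lambda_{n,n+\tau}\to\Lambda(\tau)\int_0^t\!\!\int\rho^2\sigma(u)^6,\qquad\Lambda(\tau)=\frac{\varpi e^{2\alpha\tau}}{4\pi\theta}\int_0^\infty\hat k(r)\hat k(e^{-\tau}r)\,r^{-4\alpha-1}dr.$$

Put $a_0=\int_0^\infty\hat k(r)r^{-2\alpha-1}dr$. Then $\int_{\mathbb R}\Lambda=\varpi a_0^2/(4\pi\theta)$ and $c_0=\varpi a_0/(2\pi)$. The bound (5.7) allows dominated convergence in (6.1), so

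$$\langle M_N\rangle_t\to\frac{\pi c_0^2}{\theta}\int_0^t\!\!\int\rho^2\sigma(u)^6.$$

Multiplication by $(2\theta/c_0)^2$ gives the stated variance.

Finally let $Y$ be a bounded martingale. By the Kunita–Watanabe decomposition, $\langle M_N,Y\rangle_t=N^{-1/2}\int_0^tQ(\mathbf H_N,\varphi_r)\,dr$, where $\mathbb E\int Q(\varphi_r,\varphi_r)dr<\infty$. As $\mathbb E\langle M_N\rangle_T$ is bounded, it suffices to treat simple processes $\varphi$ taking finitely many values in $C_c^\infty(\mathcal O)$. For these, polarizing (3.1) gives $|Q(\mathbf H_N,\varphi)|\le C\|\mathbf H_N\|_{H^{-1}}$, which tends to zero in $L^1(\Omega)$. ∎

## 7. Identification of the niche through unique continuation

Fix smooth nonnegative partitions of unity on $\mathbb R^{1+d}$ of meshes $2^{-j}$, $j\ge1$. Let $\mathcal D$ be the countable set of their members.

**Definition 2.** A path $u\in C([0,T];L^2(\mathcal O))$ is *regular* for a model if:

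1. it is continuous on $(0,T)\times\mathcal O$, and $\{\sigma(u)\neq0\}$ is dense there;
2. the limits (5.1)–(5.4) hold along the integers, for every plot $B$ and every $\rho\in\mathcal D$ supported in $(0,T)\times B$.

Our main result is the following.

**Theorem 3.** *Let $d\ge2$.*

*(i) For every solution of every model, almost every surviving path is regular.*

*(ii) Let $u$ and $u^*$ be regular paths of two models. Suppose that $u=u^*$ on $(0,T)\times B$ for some ball $B\subset\mathcal O\cap\mathcal O^*$. Then the models have the same exterior rule, and*

$$(\theta,\beta,s,\gamma,\sigma)=(\theta^*,\beta^*,s^*,\gamma^*,\sigma^*),\qquad\mathcal O=\mathcal O^*,\qquad u=u^*\ \text{ on }[0,T]\times\mathcal O.$$

*Moreover $g(x,u(t,x))=g^*(x,u(t,x))$ on $(0,T)\times\mathcal O$.*

**Corollary 1.** *For each model with $d\ge2$, the whole path is, almost surely on survival, a Borel function of its restriction to $(0,T)\times B$. If two models differ in $(\theta,\beta,s,\gamma,\sigma)$, in the niche or in the exterior rule, then the laws of their surviving paths on $(0,T)\times B$ are mutually singular. The same holds for solutions with different deterministic initial densities.*

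*Proof of Theorem 3(i).* By Lemma 1 and Theorem 1, only the density of $\{\sigma(u)\ne0\}$ remains to be proved. Almost surely, a continuous martingale is constant on every interval on which its bracket is constant. We use this for $\int\langle\sigma(u)\varphi,dW\rangle$, with $\varphi$ in a countable dense family of test functions for each plot.

Suppose that $\sigma(u)=0$ on $E\times B$, for an open interval $E$ and a plot $B$. There $u$ equals the unique zero of $\sigma$, and the martingale part of (4.1) is constant. Hence $\psi_t$ does not depend on $t\in E$. By Lemma A.1, $u_t=u_r$ on $\mathbb R^d$ for $t,r\in E$. So $V_N=0$ for all weights supported in $E\times\mathcal O$. By (5.2), $\sigma(u)=0$ on $E\times\mathcal O$, and the path does not survive. ∎

*Proof of Theorem 3(ii).* A regular path has the following three properties.

- **(P1)** The limit (5.1) holds for every $\rho\in C_c((0,T)\times\mathcal O)$. Indeed, the measures $\delta^{-2\alpha}\tilde u^2\,dt\,dx$ are positive, and $\rho$ is a uniform limit of combinations of members of $\mathcal D$ supported near $\operatorname{supp}\rho$.
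- **(P2)** There is no open box on which $u$ is Lipschitz in $x$, uniformly in $t$. On such a box $|\tilde u|\le C\delta$, which contradicts (5.1).
- **(P3)** There is no open box on which $u$ is independent of $t$. On such a box $V_N=0$, which contradicts (5.2).

After shrinking $B$, we may assume that it is a plot for both models.

*Step 1: the parameters.* Take a nonzero $\rho\in\mathcal D$ supported in $(0,T)\times B$. Then $\Sigma>0$ and $\Sigma^*>0$. The estimators of Section 4.1 show, in this order, that $\alpha,\theta,s,\beta$ agree, and hence so does $\gamma$. By (P1), $\sigma(u)^2=\sigma^*(u)^2$ on $(0,T)\times B$. By (P3), the values of $u$ there fill an interval. Analyticity and monotonicity give $\sigma=\sigma^*$.

*Step 2: removal of the unknown growth law.* The statistics $\hat\Psi_N$ of the two paths now coincide. By (5.4), continuity, and the density of $\{\sigma(u)\neq0\}$, we have $\Psi=\Psi^*$. With $D=g-g^*$, which is of class $C^1$, this reads

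$$D(x,u(t,x))=\psi_t^*(x)-\psi_t(x)\qquad\text{on }(0,T)\times B.\tag{7.1}$$

The right side is locally Lipschitz in $x$, uniformly in $t$. Suppose that $\partial_uD\ne0$ at some point $(x_0,u(t_0,x_0))$. Then near $(t_0,x_0)$,

$$c\,|u(t,x)-u(t,y)|\le|D(x,u(t,x))-D(x,u(t,y))|\le C|x-y|,$$

which contradicts (P2). Thus, for each $x\in B$, $\partial_uD(x,\cdot)$ vanishes on the range of $u(\cdot,x)$. That range is an interval, so both sides of (7.1) are independent of $t$.

For any $t,r\in(0,T)$, the function $w=(u_t-u_r)-(u_t^*-u_r^*)$ therefore vanishes on $B$ and satisfies $\int w(y)|x-y|^{-d-2s}dy=0$ for $x\in B$. Lemma A.1 gives

$$u_t-u_r=u_t^*-u_r^*\qquad\text{a.e. on }\mathbb R^d.\tag{7.2}$$

*Step 3: the niche.* Suppose that a closed ball $\overline{B_1}$ lies in $\mathcal O\setminus\overline{\mathcal O^*}$. There $u_t^*$ is Lipschitz, uniformly in $t$. Fix $r$. By (7.2), $|\tilde u_t-\tilde u_r|\le C\delta$ on $B_1$. Take a weight $\rho=\rho_1(t)\rho_2(x)$ with nonnegative factors, $\int\rho_1=1$ and $\operatorname{supp}\rho_2\subset B_1$. Then

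$$\Big|I_N^{1/2}-\Big(\int\rho_2\,\tilde u_r^2\,dx\Big)^{1/2}\Big|\le C\delta.$$

Since $\alpha<1$, (P1) shows that $\iint\rho_1\rho_2\,\sigma(u)^2$ does not depend on $\rho_1$. So $\sigma(u)^2$ is independent of $t$ on $B_1$. As $u$ is continuous and $\sigma$ is injective, so is $u$, contrary to (P3). Hence $\mathcal O\subset\overline{\mathcal O^*}$. A smooth open set is the interior of its closure, so $\mathcal O\subset\mathcal O^*$. By symmetry, $\mathcal O=\mathcal O^*$.

*Step 4: the density.* The statistic $V_N$ depends only on time increments. By (7.2) and (5.2), $\sigma(u)^2=\sigma(u^*)^2$ on $(0,T)\times\mathcal O$. Also $u-u^*=w_0(x)$ is independent of $t$ and continuous on $\mathcal O$. On a ball where $w_0\neq0$, we must have

$$\sigma(u(t,x))+\sigma\big(u(t,x)-w_0(x)\big)=0.$$

The left side is strictly increasing in $u(t,x)$. So $u$ is independent of $t$ on that ball, contrary to (P3). Hence $u=u^*$ on $\mathcal O$. This extends to $t=0$ and $t=T$ by continuity in $L^2(\mathcal O)$.

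*Step 5: the exterior rule and the growth law.* Suppose that $u$ obeys (N) and $u^*$ obeys (H). By (7.2),

$$\int_{\mathcal O}(u_t-u_r)(z)|y-z|^{-d-2s}dz=0\qquad\text{for }y\notin\overline{\mathcal O}.$$

Lemma A.1 gives $u_t=u_r$ on $\mathcal O$, contrary to (P3). So the rules agree, and $u=u^*$ on $\mathbb R^d$. On every plot we now have $\psi=\psi^*$ and, by (5.4), $\Psi=\Psi^*$. Subtracting gives the last assertion. ∎

*Proof of Corollary 1.* The regular paths of a model form a Borel subset of $C([0,T];L^2(\mathcal O))$. Restriction to $B$ is continuous, and by Theorem 3 it is injective on this set. The Lusin–Souslin theorem states that an injective Borel map on a Borel subset of a Polish space, with values in a Polish space, has a Borel image and a Borel inverse. This proves the first claim. In the other cases, Theorem 3 shows that the two laws are carried by disjoint Borel sets. ∎

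**Remark.** *For logistic growth $f=m_1(x)u-m_2(x)u^2$ and $\sigma=a+bu$, we have $bg=bm_2u^2+2am_2u-am_1$. By (P3), $u(\cdot,x)$ is nonconstant for a dense set of $x$. So the plot determines the competition coefficient $m_2$ on the whole niche. If $a\ne0$, it also determines the resource map $m_1$.*

## 8. Sharpness: a hidden patch

Let $\mathcal O_1,\mathcal O_2$ be smooth bounded open sets with disjoint closures. We use rule (H), the Matérn covariance $\varpi(1-\Delta)^{-2\gamma}$ on $\mathbb R^d$, and the solutions of Proposition A.2. We assume $\inf\sigma>0$. In this section we also allow $\beta=0$ and constant $\sigma$.

Let $\mathbf P_1$ be the law of the solution with niche $\mathcal O_1$. Let $\mathbf P_{12}$ be the law of the restriction to $\mathcal O_1$ of the solution with niche $\mathcal O_1\cup\mathcal O_2$. The coefficients and initial data agree on $\mathcal O_1$.

**Theorem 4.** *The laws $\mathbf P_1$ and $\mathbf P_{12}$ are mutually singular if and only if $d\ge2$, $\beta>0$ and $\sigma$ is not constant. In that case they are already singular on every plot. In all other cases $\mathbf P_{12}\ll\mathbf P_1$.*

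*Proof.* Singularity under the three conditions follows from Corollary 1.

For the converse, let $u$ be the solution with two patches. Its generator $-A$ is the direct sum of the two one-patch generators plus a bounded integral operator. Hence, on $\mathcal O_1$, $u$ solves the one-patch mild equation with the additional source

$$\psi^{(2)}_t(x)=\beta C_s\int_{\mathcal O_2}u_t(y)|x-y|^{-d-2s}dy.$$

Every $C^m(\overline{\mathcal O_1})$ norm of this source is at most $C_m\|u_t\|_{L^2}$. We claim that, if one of the three conditions fails,

$$\int_0^T\big\|\psi^{(2)}_t/\sigma(u_t)\big\|_{H^{2\gamma}(\mathcal O_1)}^2dt<\infty\qquad\text{a.s.}\tag{8.1}$$

This is clear if $\beta=0$ or $\sigma$ is constant. Let $d=1$, so that $\gamma<1/4$ and $2\gamma+\kappa/2=1/2$. Applying $A^\gamma$ to the mild equation and using (A.1), we get

$$\mathbb E\|A^\gamma u_t\|_{L^2}^2\le Ct^{-2\gamma}+C\int_0^t\tau^{-1/2}d\tau.$$

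Since $D(A^{1/2})=H_0^1$, interpolation gives $u\in L^2(0,T;H^{2\gamma})$ almost surely. The function $1/\sigma$ is Lipschitz and $2\gamma<1$, so (8.1) follows.

Extend $\psi^{(2)}_t/\sigma(u_t)$ to $\zeta_t\in H^{2\gamma}(\mathbb R^d)$ by a bounded linear operator. This space is the Cameron–Martin space of the noise. Let $\tau_j$ be the first time at which $\int_0^t\|\zeta_r\|^2_{H^{2\gamma}}dr$ reaches $j$, capped at $T$. By Girsanov's theorem, $W+\int_0^{\cdot\wedge\tau_j}\zeta_r\,dr$ is a Wiener process with the same covariance under a measure equivalent to $\mathbb P$.

Under that measure, the one-patch solution driven by this process has law $\mathbf P_1$. By the Gronwall argument of Proposition A.2, it equals $u|_{\mathcal O_1}$ up to time $\tau_j$. Thus $\mathbf P_1(\mathcal A)=0$ implies $\mathbb P(u|_{\mathcal O_1}\in\mathcal A,\ \tau_j=T)=0$. Let $j\to\infty$ and use (8.1). ∎

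## 9. Concluding remarks

Affine noise changes what can be learned about a niche. Under additive noise, the influence of a distant patch is a Cameron–Martin shift. Under density-dependent noise, from dimension two on, the fine structure of one path separates that influence from the environment, and one plot determines the whole population.

Theorem 3 concerns exact observations, and we have proved no stability estimate for it. Fractional unique continuation is severely ill-posed (Ref. 22), so the practical quantity is the immigration estimator of Theorems 1 and 2. We have not shown that its variance is optimal. The spectral fractional Laplacian and smoother noises, with $\alpha\ge1$, are not treated here.

## Appendix A. Some useful results

The first result is known (Refs. 11, 21 and 24). We include a short proof of the form used above.

**Lemma A.1.** *Let $w\in L^1+L^\infty(\mathbb R^d)$ vanish on a ball $B$. If $\int w(y)|x-y|^{-d-2s}dy=0$ for all $x\in B$, then $w=0$.*

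*Proof.* We have $\Delta_x|x-y|^{-\lambda}=\lambda(\lambda+2-d)|x-y|^{-\lambda-2}$. Starting from $\lambda=d+2s$ and iterating, we obtain

$$\int w(y)|x-y|^{-d-2s}\,\phi(|x-y|^{-2})\,dy=0$$

for every $x\in B$ and every polynomial $\phi$. For fixed $x$, the function $|x-y|^{-2}$ is bounded on $B^c$. By Weierstrass's theorem, the identity extends to all continuous $\phi$ on $[0,\infty)$.

The choice $\phi(\tau)=\tau^{-(d+2s)/2}e^{-1/\tau}$ shows that $w*e^{-|\cdot|^2}$ vanishes on $B$. This function is real analytic, so it vanishes everywhere. Taking Fourier transforms gives $w=0$. ∎

**Proposition A.2.** *Suppose that $\sigma$ and $f$ are Lipschitz in $u$, uniformly in $x$, and let $U_0\in L^\infty(\mathcal O)$. Supplement (H) with the Dirichlet condition and (N) with the Neumann condition. Then (1.1) with $u_0=U_0$ has a unique mild solution with bounded moments, and it satisfies Definition 1.*

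*Proof.* On $H_0^1(\mathcal O)$ for (H), or on $H^1(\mathcal O)$ for (N), consider the form

$$\mathcal E(w)=\theta\int_{\mathcal O}|\nabla w|^2dx+\frac{\beta C_s}2\iint_{\mathbb R^{2d}\setminus(\mathcal O^c)^2}\frac{(w(y)-w(z))^2}{|y-z|^{d+2s}}\,dy\,dz.$$

The extension (N) minimizes the double integral among all extensions. So in both cases that integral is at most $C\|w\|_{H^1}^2$, and it does not increase under normal contractions. Thus $\mathcal E$ is a Dirichlet form. Let $A$ be its operator and $P_\tau(x,y)$ the kernel of $e^{-\tau A}$.

Nash's inequality gives $P_\tau\le C\tau^{-d/2}$ for $\tau\le T$, and the semigroup is analytic on $L^p(\mathcal O)$ for $1<p<\infty$ (Ref. 6). With $p_0=2d/(2d-\kappa)\in(1,2)$, it follows that

$$\|A^\nu P_\tau(x,\cdot)\|_{L^{p_0}}\le C\tau^{-\nu-\kappa/4},\qquad\nu\ge0.\tag{A.1}$$

The Hardy–Littlewood–Sobolev inequality reads $\iint|\varphi(y)\varphi(z)||y-z|^{-\kappa}dy\,dz\le C\|\varphi\|_{L^{p_0}}^2$. With (3.3), it gives

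$$\Big\|\int_0^t\langle P_{t-r}(x,\cdot)Y_r,dW_r\rangle\Big\|_p^2\le C\int_0^t(t-r)^{\alpha-1}\sup_y\|Y_r(y)\|_p^2\,dr.$$

The singularity is integrable. Picard iteration and Gronwall's lemma, as in Ref. 5, give a unique mild solution with bounded moments.

By (A.1), $\|P_{\tau+h}(x,\cdot)-P_\tau(x,\cdot)\|_{L^{p_0}}\le Ch^\eta\tau^{-\eta-\kappa/4}$ for $0<\eta<\alpha/2$. Hence $u_t-e^{-tA}U_0$ is $\eta$-Hölder on $[0,T]$ in every $L^p(\Omega)$, uniformly in $x$. The term $e^{-tA}U_0$ has the same property on $[t_0,T]$. This proves (3.2) and, by Kolmogorov's criterion, continuity in $L^2(\mathcal O)$.

Finally let $\varphi\in C_c^\infty(\mathcal O)$. In $\mathcal E(w,\varphi)$ we may extend $\varphi$ by zero; under (N) this is allowed by the minimizing property of the extension of $w$. Therefore

$$\mathcal E(w,\varphi)=\int_{\mathbb R^d}w\,\big(-\theta\Delta\varphi+\beta(-\Delta)^s\varphi\big)\,dx.$$

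The right side is continuous in $w\in L^2(\mathcal O)$. So $\varphi\in D(A)$, and testing the mild equation against $\varphi$ gives the weak form of (1.1). ∎
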